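\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gen}{\mathrm{gen}(\mu,\mathcal{A})}
\newcommand{\I}{\mathsf{I}}
\newcommand{\risk}{\mathcal{R}}

\title{A Direct Proof of the Sliced Mutual Information Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning algorithm cannot overfit much if its output carries little information about the training data. \citet{ngbs} adapted this principle to models trained on, or close to, a random low-dimensional subspace. Their proofs go through the Donsker--Varadhan formula and intermediate results on cumulant generating functions. We prove their main bounds, with the same constants and no added assumption, by applying $\log x\le x-1$ to a quotient of two likelihood ratios. One computation, a streamlined form of the change of measure of \citet{hd}, covers both bounds, both sub-Gaussian assumptions and both signs of the error. We then obtain the rate-distortion bounds by resampling the weights given their projection. Resampling preserves the law of the weights, so the assumptions carry over unchanged and the population risks cancel. The resulting distortion term is never larger than the original one, and the loss need not be bounded.
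\end{abstract}

\section{Introduction}

How far the training loss of a model can be trusted is a basic question of learning theory. One answer bounds the generalization error by the mutual information (MI) between the data and the learned weights \citep{rz,xr}. For a neural network this quantity is hard to estimate, because the weights have too many coordinates.

Slicing reduces their number by restricting training to a random subspace. The main result of \citet{ngbs}, stated in their Theorems 4.1 and 4.2, bounds the generalization error of a sliced model by the MI computed inside the subspace. Their Theorems 5.1 and 5.2 extend it to weights that are only near the subspace.

In this paper, we give a self-contained proof of the main result that needs no lemma. We divide a Gaussian likelihood ratio by the likelihood ratio that defines the MI. The quotient has mean at most one, so its logarithm has nonpositive mean. For a fixed subspace, that statement is exactly the desired bound.

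We then show that the extension to nearby weights is the same result, applied to a second draw of the weights given their projection. This replaces the two Lipschitz error terms of the original proof by one.

\section{Related Work}\label{sec:related}

\textbf{Variational proofs.} \citet{rz}, \citet{xr} and \citet{bzv} start from the Donsker--Varadhan formula, insert a bound on a cumulant generating function, and eliminate a free parameter. This is the classical transportation lemma \citep[Lemma 4.18]{blm}. \citet{negrea} introduced the disintegrated form, and their Theorem 2.4 contains Theorem~\ref{thm:whole} below when the sub-Gaussian constant does not depend on the subspace. \citet{ngbs} take the same route, through their Lemma A.1 and Theorem A.2.

\textbf{Other changes of measure.} The shortest earlier proof that we know of the unsliced bound, with its exact constant, is that of \citet[Theorem 1 and Corollary 1]{hd}. They derive a family of exponential inequalities, apply Jensen's inequality, and optimize over the family. The decorrelation lemma of \citet{cr} and the data-processing method of \citet{lfg} control the absolute error, but recover the MI bound only up to constants.

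\textbf{Surrogate models.} Comparing an algorithm with a compressed surrogate is the approach of \citet{ndr} and \citet{sgrs}, and \citet{snz} combine it with random projections and conditional MI. Decoders that preserve the law of the source appear in lossy compression \citep{tal}. That posterior sampling does so at twice the minimum squared error is known from \citet{bm}. We borrow this device. It yields one of the surrogates allowed by \citet{sgrs}, although we have not seen this choice used for generalization bounds.

\textbf{Our work.} Compared with \citet{ngbs}, we remove the variational formula, both intermediate results, and the separate treatment of the two signs. We also close a gap in their proof (Section~\ref{sec:method}). Compared with \citet{hd}, the gain is modest. One explicit test function and one scalar inequality replace their three steps, mutual absolute continuity is not assumed, and individual samples are covered too. However, our test function is the optimal member of their family, and our use of $\log x\le x-1$ is the textbook proof of Gibbs' inequality. For a fixed subspace we therefore offer a streamlining of their argument, not a different principle. The new step is the resampling reduction of Section~\ref{sec:compressible}.

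\section{Preliminaries}

The data $S_n=(Z_1,\dots,Z_n)$ are i.i.d.\ with law $\mu$ on $\mathrm Z$. Hypotheses lie in $\mathrm W\subseteq\R^D$, the loss is $\ell:\mathrm W\times\mathrm Z\to\R_+$, and the population risk is $\risk(w)=\E_{Z\sim\mu}[\ell(w,Z)]$. A randomized algorithm $\mathcal A$ with output $W$ has generalization error
\[
\gen=\E\Big[\risk(W)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big].
\]
As in \citet{ngbs}, this expectation is understood to exist. All spaces are standard Borel, all maps are measurable, and logarithms are natural.

\subsection{Random subspaces and disintegrated mutual information}

Let $\Theta\in\R^{D\times d}$ be a random matrix with orthonormal columns, independent of $S_n$. The algorithm may use both $\Theta$ and $S_n$. We write $\E^\theta$ for expectation given $\Theta=\theta$, and $P_{X|\theta}$ for the corresponding law of $X$. The \emph{disintegrated MI} is
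\[
\I^\theta(X;X')=\mathbf{KL}\big(P_{X,X'|\theta}\,\|\,P_{X|\theta}\otimes P_{X'|\theta}\big),
\]
where $\mathbf{KL}(P\|Q)=\E_P[\log(dP/dQ)]$ if $P\ll Q$, and $+\infty$ otherwise.

\subsection{Sub-Gaussian assumptions}

An integrable variable $X$ is \emph{$\sigma$-sub-Gaussian} if $\E[e^{t(X-\E X)}]\le e^{\sigma^2t^2/2}$ for every real $t$. We consider two assumptions. Each is required for almost every $\theta$, with a constant $\sigma_\theta\in(0,\infty)$.
\begin{itemize}
\item[(i)] For $P_{W|\theta}$-almost every $w$, $\ell(w,Z)$ is $\sigma_\theta$-sub-Gaussian when $Z\sim\mu$.
\item[(ii)] $\ell(\tilde W,\tilde Z)$ is $\sigma_\theta$-sub-Gaussian when $(\tilde W,\tilde Z)\sim P_{W|\theta}\otimes\mu$.
\end{itemize}
These are the assumptions of \citet{ngbs}, with ``every'' relaxed to ``almost every''. They involve the algorithm only through the law of $(\Theta,W)$.

\section{Generalization Bounds for Compressed Models}\label{sec:compressed}

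A compressed model has weights $W=\Theta W'$ with $W'\in\R^d$. Given $\Theta$, the vectors $W$ and $W'=\Theta^\top W$ determine each other, so
\[
\I^\Theta(W;\,\cdot\,)=\I^\Theta(W';\,\cdot\,).
\]
For such models, the next two statements are thus Theorems 4.1 and 4.2 of \citet{ngbs}. We state them for an arbitrary output $W$, because the proof does not use the subspace constraint.

\subsection{The bound for the whole dataset}

\begin{theorem}\label{thm:whole}
Under \emph{(i)},
\[
|\gen|\le\E\left[\sqrt{\frac{2\sigma_\Theta^2\,\I^\Theta(W;S_n)}{n}}\,\right].
\]
\end{theorem}

\subsection{The bound for individual samples}

The second bound can be finite even when $\I^\Theta(W;S_n)$ is not.

\begin{theorem}\label{thm:individual}
Under \emph{(i)} or \emph{(ii)},
\[
|\gen|\le\frac1n\sum_{i=1}^n\E\left[\sqrt{2\sigma_\Theta^2\,\I^\Theta(W;Z_i)}\,\right].
\]
\end{theorem}

Appendix~\ref{app:cgf} gives the version for losses that are not sub-Gaussian.

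\subsection{One argument for both bounds}\label{sec:method}

Fix the subspace, and consider either the whole dataset or one sample. Let $Y$ be the gap between a reference risk and the loss on these data. Let $m$ be its true mean, and $v$ its squared sub-Gaussian constant when the weights and data are made independent. The ratio $G$ of the $\mathcal N(m,v)$ and $\mathcal N(0,v)$ densities at $Y$ has mean at most one under independence. If $r$ is the density of the true law with respect to the independent one, then under the true law
\[
\frac{m^2}{2v}-\mathrm{MI}=\E\Big[\log\frac Gr\Big]\le\E\Big[\frac Gr\Big]-1\le0 .
\]
Both theorems follow by averaging. Appendix~\ref{app:main} contains the complete proof.

\textbf{The reference risk.} Under (i) the reference risk is $\risk(W)$, and under (ii) it is $\E^\theta[\risk(W)]$. The distinction matters. The original proof of Theorem~\ref{thm:whole} infers from (i) that the empirical risk is sub-Gaussian under the product law, and that of Theorem~\ref{thm:individual} treats only (ii). The inference fails for $\ell(w,z)=\|w\|^2$ with $W'$ a standard Gaussian vector independent of $(\Theta,S_n)$: here (i) holds with any constant, yet the empirical risk is chi-square. This pitfall is known \citep{negrea,bzv}, and centering at $\risk(W)$ avoids it.

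\section{Generalization Bounds for Compressible Models}\label{sec:compressible}

We now let $W$ leave the subspace, and measure only the information in a summary $V=\phi(\Theta,W)$, such as $\Theta^\top W$. Draw $W^*$ from the conditional law of $W$ given $(\Theta,V)$, using fresh randomness. Then $(\Theta,W^*)$ has the same law as $(\Theta,W)$, but $W^*$ sees the data only through $V$.

\begin{theorem}\label{thm:resample}
Let $\rho$ be a metric on $\mathrm W$, let $L>0$, and suppose that $\ell(\cdot,z)$ is $L$-Lipschitz for $\rho$ for every $z$. Under \emph{(i)} or \emph{(ii)},
\begin{equation}\label{eq:res1}
|\gen|\le L\,\E[\rho(W,W^*)]+\frac1n\sum_{i=1}^n\E\left[\sqrt{2\sigma_\Theta^2\,\I^\Theta(V;Z_i)}\,\right].
\end{equation}
Under \emph{(i)},
\begin{equation}\label{eq:res2}
|\gen|\le L\,\E[\rho(W,W^*)]+\E\left[\sqrt{\frac{2\sigma_\Theta^2\,\I^\Theta(V;S_n)}{n}}\,\right].
\end{equation}
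Moreover, every reconstruction $\widehat W=g(\Theta,V)\in\mathrm W$ satisfies
\begin{equation}\label{eq:two}
\E[\rho(W,W^*)]\le2\,\E[\rho(W,\widehat W)].
\end{equation}
\end{theorem}

The proof applies Section~\ref{sec:compressed} to $W^*$. The population risks of $W$ and $W^*$ cancel in expectation, which leaves only the empirical risks to compare. Particular summaries give the three bounds in Theorems 5.1 and 5.2 of \citet{ngbs}. As in that paper, the arguments of $\rho$ are understood to lie in $\mathrm W$.

\begin{corollary}\label{cor:rd}
Suppose that $\ell(\cdot,z)$ is $L$-Lipschitz for $\rho$ for every $z$, and that $\ell\le C$ almost surely under $P_W\otimes\mu$, where $C>0$. Then
\begin{equation}\label{eq:rd1}
|\gen|\le2L\,\E[\rho(W,\Theta\Theta^\top W)]+\frac Cn\sum_{i=1}^n\E\left[\sqrt{\frac{\I^\Theta(\Theta^\top W;Z_i)}2}\,\right],
\end{equation}
and, for every quantizer $\mathcal Q:\R^d\to\R^d$,
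\begin{equation}\label{eq:rd2}
|\gen|\le2L\,\E[\rho(W,\Theta\mathcal Q(\Theta^\top W))]+C\,\E\left[\sqrt{\frac{\I^\Theta(\mathcal Q(\Theta^\top W);S_n)}{2n}}\,\right].
\end{equation}
If also $\rho$ is Euclidean, $\|\Theta^\top W\|\le M$ almost surely, and $0<\delta\le2M\sqrt d$, then
\begin{equation}\label{eq:rd3}
|\gen|\le2L\big(\E\|W-\Theta\Theta^\top W\|+\delta\big)+C\sqrt{\frac{d\log(2M\sqrt d/\delta)}{2n}} .
\end{equation}
\end{corollary}

The Euclidean metric in \eqref{eq:rd3} is the one used in the original proof, and the range of $\delta$ is the one where the square root is defined. \citet{ngbs} display \eqref{eq:rd3} as a relaxation of \eqref{eq:rd2} for any quantizer of accuracy $\delta$. That intermediate comparison needs a limit on the number of quantization levels, since the identity map is perfectly accurate and can have infinite MI. We prove \eqref{eq:rd3} with a grid.

\textbf{Training from a fixed initialization.} Theorem~\ref{thm:resample} can be strictly tighter than the corollary. Take $W=w_0+\Theta W'$ with $w_0\ne0$ fixed, $\Theta$ uniform and $d<D$. Then $\Theta$ and $V=\Theta^\top W$ determine $W$, so $W^*=W$ and the distortion in \eqref{eq:res1} vanishes. The Euclidean distortion in \eqref{eq:rd1} is $2L\,\E\|w_0-\Theta\Theta^\top w_0\|>0$.

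\section{Conclusion}

The sliced MI bounds follow from a single comparison between two likelihood ratios. Their rate-distortion versions follow by making the same comparison for resampled weights. A natural next step is to estimate $\E[\rho(W,W^*)]$ for trained networks, since it charges only for the part of the weights that the projection does not determine.

\appendix

\section{Deferred Proofs for Section~\ref{sec:compressed}}

\textbf{Notation.} For a set $J\subseteq[n]=\{1,\dots,n\}$ of size $k\ge1$, let $Z_J=(Z_i)_{i\in J}$ and $\Delta_J(w)=\risk(w)-\frac1k\sum_{i\in J}\ell(w,Z_i)$. Under (ii), we only consider $k=1$.

\subsection{Proof of Theorems~\ref{thm:whole} and~\ref{thm:individual}}\label{app:main}

\begin{proof}
It suffices to show, for almost every $\theta$ with $I:=\I^\theta(W;Z_J)<\infty$, that
\begin{equation}\label{eq:cond}
\big|\E^\theta[\Delta_J(W)]\big|\le\sqrt{2vI},\qquad\text{where } v=\sigma_\theta^2/k .
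\end{equation}
Indeed, averaging over $\theta$ with $J=[n]$ gives Theorem~\ref{thm:whole}. Since $\Delta_{[n]}=\frac1n\sum_i\Delta_{\{i\}}$, averaging over singletons and then over $\theta$ gives Theorem~\ref{thm:individual}.

Let $P=P_{W,Z_J|\theta}$ and $Q=P_{W|\theta}\otimes\mu^{\otimes k}$. As $\Theta$ is independent of the data, $I=\E_P[\log r]$ with $r=dP/dQ$. Put
\[
Y=c-\frac1k\sum_{i\in J}\ell(W,Z_i),\qquad
c=\begin{cases}\risk(W)&\text{under (i)},\\ \E^\theta[\risk(W)]&\text{under (ii)}.\end{cases}
\]
Then $\E_Q[e^{tY}]\le e^{vt^2/2}$ for all real $t$. Under (ii), this is the assumption. Under (i), the expectation for fixed $W$ is a product of $k$ factors, each at most $e^{\sigma_\theta^2t^2/(2k^2)}$.

For any $F\ge0$ we have $\E_P[F/r]=\E_Q[F\mathbf 1_{r>0}]\le\E_Q[F]$. In particular $Y$ is $P$-integrable, because $\log x\le x$ gives $|Y|\le\log r+e^{|Y|}/r$. With either choice of $c$, its mean $m=\E_P[Y]$ equals $\E^\theta[\Delta_J(W)]$.

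Let $G=\exp\big((2mY-m^2)/(2v)\big)$. The moment bound at $t=m/v$ says that $\E_Q[G]\le1$. Hence, by $\log x\le x-1$,
\[
\frac{m^2}{2v}-I=\E_P\Big[\log\frac Gr\Big]\le\E_P\Big[\frac Gr\Big]-1\le\E_Q[G]-1\le0,
\]
which is \eqref{eq:cond}.
\end{proof}

\subsection{Losses that are not sub-Gaussian}\label{app:cgf}

The next statement is not used elsewhere. It shows that the same argument gives Theorem A.2 of \citet{ngbs}. The case $\varepsilon=1$ is their upper bound. The case $\varepsilon=-1$ is their lower bound, with a minus sign restored that is missing from the printed statement.

\begin{theorem}
Fix $\varepsilon\in\{-1,1\}$. For almost every $\theta$, suppose that $c_\theta=\E^\theta[\risk(W)]$ is finite and that, for some $b_\theta\in(0,\infty]$,
\[
\log\E_{P_{W|\theta}\otimes\mu}\big[e^{\varepsilon t(c_\theta-\ell)}\big]\le\psi(t,\theta)<\infty\qquad(0<t<b_\theta).
\]
Then
\[
\varepsilon\,\gen\le\frac1n\sum_{i=1}^n\E\left[\inf_{0<t<b_\Theta}\frac{\I^\Theta(W;Z_i)+\psi(t,\Theta)}t\right].
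\]
\end{theorem}

\begin{proof}
Take $P$, $Q$, $r$ and $I<\infty$ as above with $J=\{i\}$. Set $Y=\varepsilon(c_\theta-\ell(W,Z_i))$ and $G=e^{tY-\psi(t,\theta)}$, so that $\E_Q[G]\le1$. By $\log x\le x-1$,
\[
tY-\psi(t,\theta)\le\log r+G/r-1\qquad P\text{-almost surely}.
\]
The right side is $P$-integrable with mean at most $I$. Thus $\varepsilon\,\E^\theta[\Delta_{\{i\}}(W)]=\E_P[Y]$ exists in $[-\infty,\infty)$ and is at most $(I+\psi(t,\theta))/t$. Take the infimum over $t$, then average over $i$ and $\theta$.
\end{proof}

\section{Deferred Proofs for Section~\ref{sec:compressible}}

\subsection{Proof of Theorem~\ref{thm:resample}}

\begin{proof}
Fix $\theta$ and $J$. We may assume that $\I^\theta(V;Z_J)$ and $\E^\theta[\rho(W,W^*)]$ are finite. Given $\theta$, let $r$ be the density of $(V,Z_J)$ with respect to the product of its marginals. By construction, $\phi(\theta,W^*)=V$ almost surely, and $(W^*,Z_J)$ has density $r(\phi(\theta,w),z_J)$ with respect to $P_{W|\theta}\otimes\mu^{\otimes k}$. So $\I^\theta(W^*;Z_J)=\I^\theta(V;Z_J)$. Since $P_{W^*|\theta}=P_{W|\theta}$, assumption (i) or (ii) holds for $W^*$, and \eqref{eq:cond} gives
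\[
\big|\E^\theta[\Delta_J(W^*)]\big|\le\sqrt{2\sigma_\theta^2\,\I^\theta(V;Z_J)/k}.
\]
Now write
\[
\Delta_J(W)-\Delta_J(W^*)=\big[\risk(W)-\risk(W^*)\big]+\frac1k\sum_{i\in J}\big[\ell(W^*,Z_i)-\ell(W,Z_i)\big].
\]
Each bracket is at most $L\rho(W,W^*)$ in absolute value. The first has conditional mean zero, because $W$ and $W^*$ are i.i.d.\ given $(\Theta,V)$. Therefore
\[
\big|\E^\theta[\Delta_J(W)]\big|\le L\,\E^\theta[\rho(W,W^*)]+\sqrt{2\sigma_\theta^2\,\I^\theta(V;Z_J)/k}.
\]
Averaging as in Appendix~\ref{app:main} proves \eqref{eq:res1} and \eqref{eq:res2}. Finally, $\rho(W,W^*)\le\rho(W,\widehat W)+\rho(W^*,\widehat W)$, and the two terms on the right have the same law. This proves \eqref{eq:two}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rd}}

\begin{proof}
Hoeffding's lemma states that a variable with values in $[0,C]$ is $C/2$-sub-Gaussian \citep[Lemma 2.2]{blm}. By Fubini's theorem, (i) therefore holds with $\sigma_\theta=C/2$. Apply \eqref{eq:two} with $\widehat W=\Theta V$. Then \eqref{eq:res1} with $V=\Theta^\top W$ gives \eqref{eq:rd1}, and \eqref{eq:res2} with $V=\mathcal Q(\Theta^\top W)$ gives \eqref{eq:rd2}.

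For \eqref{eq:rd3}, partition $[-M,M]^d$ into $N^d$ equal cubes, where $N=\lceil M\sqrt d/\delta\rceil\le2M\sqrt d/\delta$. Let $V$ be the cube containing $\Theta^\top W$. MI is at most entropy, so $\I^\Theta(V;S_n)\le d\log N$. The cube has diameter at most $2\delta$ and also contains $\Theta^\top W^*$, so
\[
\|W-W^*\|\le\|W-\Theta\Theta^\top W\|+2\delta+\|W^*-\Theta\Theta^\top W^*\|.
\]
The first and last terms on the right have the same law. Substituting in \eqref{eq:res2} gives \eqref{eq:rd3}.
\end{proof}

\end{document}
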